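# Online Fractional Covering and Packing: Tight Bounds for Every Sparsity Pattern

Claude

*Autonomous unpublished manuscript*

The known guarantees for online fractional covering and packing are logarithmic in $d$, the largest number of variables in a covering constraint. We replace $\log d$ by a parameter that is never larger and can be bounded while $d$ grows. The *depth* $\kappa$ of a constraint matrix is the largest $k$ such that, in some non-empty submatrix, every covering constraint has at least $2^k$ non-zero entries and every variable has at least $k$.

We give one deterministic primal-dual scheme for both problems. It is $O(1+\kappa)$-competitive for covering, with or without box constraints. For packing it is $B$-competitive while violating the constraints by a factor of $O((1+\kappa+\log\rho)/B)$. Here $\rho$ bounds the ratio between non-zero coefficients of a packing constraint when profits are normalized to one.

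For every sparsity pattern, we determine up to absolute constants the best ratio on the instances whose non-zero entries lie within that pattern. It is $\Theta(1+\kappa)$ for covering. For packing in adversarial order it is $\Theta(\min\{\Delta,1+\kappa+\log\rho\})$, where $\Delta$ is the largest number of variables in a packing constraint. The covering scheme is also within a constant factor of the best online algorithm on every family of instances closed under deleting constraints, changing right-hand sides, zeroing coefficients and adding variables that occur in a single constraint.

*Key words:* online algorithms; covering and packing; primal-dual method; sparsity; universal optimality

---

## 1. Introduction

The online primal-dual method is a standard tool of competitive analysis. One writes a linear relaxation of an online problem, solves it online with a general-purpose scheme, and rounds the result. The ratio of the general-purpose scheme therefore enters the guarantees for many different problems.

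Two such schemes were given by Buchbinder and Naor [7]. In *online fractional covering*, a linear cost over $n$ variables is fixed and constraints $\sum_i a_{ij}x_i\ge b_j$ with non-negative coefficients arrive in sequence. Each must be met on arrival by raising variables. In the dual problem, *online fractional packing*, there are $n$ capacity constraints. The variables arrive in sequence, and each is given its final value on arrival.

For covering, Buchbinder and Naor obtained a ratio of $O(\log n)$. For packing they obtained any desired ratio $B>0$, at the price of exceeding the $i$th capacity by a factor of $O((\log n+\log\rho_i)/B)$. Here $\rho_i$ is the ratio of the largest to the smallest non-zero coefficient of that constraint, with profits normalized to one. Later work replaced $n$ by $d$, the largest number of variables in a covering constraint [10, 6, 3].

These bounds have the right order of growth as functions of $d$ and $\rho_i$. The lower bounds, however, use particular nested matrices. In an application the possible positions of the non-zero entries are often dictated by an underlying structure, which may contain no such matrix. This paper determines what ratio is achievable for each such structure.

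### 1.1 Our Results

Call the index $i$ a *resource* and the index $j$ a *request*. The *pattern* of an instance is the bipartite graph that joins $i$ to $j$ when $a_{ij}>0$. Its *depth* $\kappa$ is the largest $k$ such that some non-empty subgraph has all request degrees at least $2^k$ and all resource degrees at least $k$. Let $\Delta_i$ be the degree of resource $i$, and let $\Delta=\max_i\Delta_i$. Logarithms are to base two.

We always have $\kappa\le\min\{\log d,\Delta\}$, and the gap can be arbitrarily large. For example, planar patterns have $\kappa\le3$, although $d$ and $\Delta$ are unbounded. As another example, take the sum of a matrix with at most $d'$ entries per request and a matrix with at most $\Delta'$ entries per resource. Its depth is at most $\max\{\log(2d'),2\Delta'\}$.

We design a single deterministic scheme, which needs no advance information about the pattern or the coefficients.

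- **Packing** (Theorem 3.1). For any $B>0$ the scheme is $B$-competitive, and the load on the $i$th constraint is at most
$$\frac3B\min\{\Delta_i,\ 3\kappa+5+\log\rho_i\}$$
times its capacity.
- **Covering** (Theorems 4.1 and 4.2). The scheme is $(18\kappa+39)$-competitive, also with box constraints.

Up to constant factors, these statements imply the fractional guarantees of [7] and their refinements in terms of $d$. On patterns of bounded depth they remove the dependence on $n$ and $d$ altogether.

We then prove matching lower bounds for each individual pattern. Fix any bipartite graph $G$, and consider the instances whose pattern is a subgraph of $G$, with arbitrary costs or capacities. The algorithm may be randomized and may know $G$.

- The best ratio for covering is $\Theta(1+\kappa(G))$, for every fixed order of the requests (Theorem 4.3).
- The best ratio for packing without violations is $\Theta(\min\{\Delta(G),1+\kappa(G)+\log\rho\})$, when all $\rho_i$ are at most a known bound $\rho$ and the adversary chooses the order (Theorem 3.2).

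Finally, the covering scheme adapts to the values of the coefficients as well as to their positions. Take any family of covering instances without box constraints that is closed under deleting constraints, changing right-hand sides, zeroing coefficients, and adding variables that occur in a single constraint. If some online algorithm is $\alpha$-competitive on the family, then our scheme is $O(\alpha)$-competitive on it (Theorem 4.4).

All hidden constants are absolute. We have not optimized them, and we do not improve the leading constant of the worst-case $\log d$ bound.

### 1.2 Related Work

The framework of [7] grew out of the online set cover algorithm of Alon et al. [1]. Gupta and Nagarajan [10] proved the $O(\log d)$ bound for covering with general coefficients. The $O(\log(d\rho))$ bound for packing appears in Buchbinder et al. [6]; see also Azar et al. [3]. These are the results closest to ours. Much subsequent work concerns non-linear objectives, including the recent minimax approach of Kesselheim, Molinaro, Patton and Singla [12].

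Our multiplicative step has the form used in [10]. Combining one such step with the cheapest direct repair of the current constraint is an idea used by Gupta, Kehne and Levin [9] for random-order set cover. Charging along an orientation of small out-degree is familiar from offline and distributed algorithms for dominating set in graphs of bounded arboricity [5, 13, 8]. The main new ingredient in our scheme is a rule that gives a variable its starting value only after it has accumulated enough dual load at the corresponding scale.

The packing lower bound builds on the splitting construction of Awerbuch, Azar and Plotkin [2] and on the single-constraint construction of [7]. The covering lower bound builds on the usual halving adversary for set cover; see [12] for the role of martingales in this problem. The difficulty is to run such adversaries inside an arbitrary graph. One cannot simply pass to a regular subgraph, because graphs of large average degree need not contain one even of degree three [14].

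The aim of matching the best algorithm on every underlying graph is known in distributed computing as universal optimality [11]. A different kind of universality, over objectives and benchmarks, was recently proved for water-filling in online allocation [4].

## 2. Preliminaries

Figure 1 shows the two programs. All coefficients are non-negative and all $c_i$ are positive. Requests with $b_j=0$ are ignored, and every other request has a non-zero coefficient.

| Primal (Covering) | Dual (Packing) |
|---|---|
| Minimize $\sum_i c_ix_i$ | Maximize $\sum_j b_jy_j$ |
| $\sum_i a_{ij}x_i\ge b_j$ for every request $j$ | $\sum_j a_{ij}y_j\le c_i$ for every resource $i$ |
| $x\ge0$ | $y\ge0$ |

*Figure 1: The primal-dual pair.*

The vector $c$ is given at the outset, and round $j$ reveals $b_j$ and $(a_{ij})_i$. A covering algorithm must then satisfy constraint $j$ without lowering any variable. A packing algorithm must fix $y_j$. An algorithm is $\alpha$-competitive if its value $ALG$ satisfies $ALG\le\alpha\cdot OPT$ for covering, or $ALG\ge OPT/\alpha$ for packing.

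Replacing $a_{ij}$ by $a_{ij}/(b_jc_i)$ and rescaling the variables makes all $b_j$ and $c_i$ equal to one. This can be done online and does not change the pattern. We describe and analyze the scheme in this normalization. We write $\rho_i$ for the ratio of the largest to the smallest non-zero normalized coefficient of resource $i$.

Randomized algorithms are measured in expectation against an oblivious adversary. The expected output of such an algorithm is a deterministic fractional algorithm with the same value. It therefore suffices to prove lower bounds for deterministic algorithms, which we do by comparing $\mathbb E[ALG]$ with $\mathbb E[OPT]$ on a random instance.

For positive integers $p$ and $q$, a *$(p,q)$-core* of a pattern $G$ is a non-empty subgraph in which every request has degree at least $p$ and every resource has degree at least $q$. Thus $\kappa(G)$ is the largest $k\ge1$ for which $G$ has a $(2^k,k)$-core, and it is zero if there is no such $k$. Passing to a subgraph cannot increase the depth.

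**Lemma 2.1** *If $G$ has no $(p,q)$-core, then each edge can be assigned to one of its endpoints so that every request receives at most $p-1$ edges and every resource receives at most $q-1$.*

*Proof.* As long as the graph is non-empty, it has a request of degree less than $p$ or a resource of degree less than $q$. Assign to this vertex its remaining edges, delete it, and repeat. □

We can now verify the examples of Section 1.1. A $(2^k,k)$-core has minimum degree at least $k$, while every bipartite planar graph has a vertex of degree at most three. For the sum of two sparse matrices, suppose that a $(2^k,k)$-core has $R$ requests, $C$ resources and $e$ edges. Then
$$e\le d'R+\Delta'C\le e\left(\frac{d'}{2^k}+\frac{\Delta'}{k}\right),$$
so $2^k\le2d'$ or $k\le2\Delta'$.

## 3. The Online Fractional Packing Problem

This section presents the scheme and analyzes its dual solution. The primal solution of the same scheme is analyzed in Section 4.

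The scheme keeps a primal vector $x$, initially zero, the dual values $y_j$ chosen so far, and an integer counter $k$, initially one. The *load of resource $i$ at scale $z>0$* is
$$L_i(z)=\sum_{j:\ a_{ij}z\le1}a_{ij}y_j,$$
where the sum runs over the rounds so far. Define
$$z_i(k)=\max\{z>0: L_i(z)\ge k\},$$
and let $z_i(k)=0$ if there is no such $z$. The maximum exists because $L_i$ is a non-increasing, left-continuous step function that vanishes for large $z$. For fixed $k$, the value $z_i(k)$ never decreases over time.

If $\sum_ia_{ij}x_i\ge1$ when request $j$ arrives, the scheme sets $y_j\leftarrow0$ and does nothing else. Otherwise the round is *active*, and the following steps are performed once.

> (i) Let $i^*$ maximize $a_{ij}$, and set $y_j\leftarrow1/a_{i^*j}$.
>
> (ii) For every $i$, set $x_i\leftarrow(1+a_{ij}y_j)\,x_i$.
>
> (iii) Set $x_{i^*}\leftarrow x_{i^*}+y_j$.
>
> (iv) While $\sum_iz_i(k)>2^k\sum_{t\le j}y_t$, increase $k$ by one.
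>
> (v) For every $i$, set $x_i\leftarrow\max\{x_i,\ 4^{-k}z_i(k)\}$.

By Step (i),
$$a_{ij}y_j\le1\qquad\text{for all } i,j. \tag{1}$$
Given a target ratio $B>0$, the packing algorithm outputs $3y_j/B$ in round $j$.

**Theorem 3.1** *For every $B>0$ the packing algorithm is $B$-competitive. On an instance of depth $\kappa$, its load on the $i$th constraint is at most*
$$\frac3B\min\{\Delta_i,\ 3\kappa+5+\log\rho_i\}$$
*times the capacity of that constraint.*

*Proof.* Let $Y=\sum_jy_j$, let $K$ be the final value of the counter, and let $x_i^j$ be the value of $x_i$ at the start of round $j$. We establish three claims.

1. $K\le\kappa+1$.
2. The vector $x$ is feasible after each round, and at the end $\sum_ix_i\le3Y$.
3. For every resource $i$ and all $0<z\le h$,
$$\sum_{j:\ a_{ij}z\le1,\ x_i^j<h}a_{ij}y_j\ \le\ 3K+2+\log\frac hz .$$

These claims imply the theorem. By Claim 2 and weak duality, $OPT\le3Y$, so the profit $3Y/B$ is at least $OPT/B$.

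To bound the load, let $a_{\max}$ and $a_{\min}$ be the extreme non-zero coefficients of resource $i$. Apply Claim 3 with $z=1/a_{\max}$ and $h=1/a_{\min}$. In an active round with $a_{ij}>0$ we have $x_i^j<1/a_{ij}\le h$, so the sum in Claim 3 includes every non-zero term $a_{ij}y_j$. With Claim 1 this gives $\sum_ja_{ij}y_j\le3\kappa+5+\log\rho_i$. By (1), the same sum is at most $\Delta_i$.

**Proof of Claim 1:** Suppose that the test in Step (iv) is made in round $j$ with $k=\kappa+1$. The pattern has no $(2^k,k)$-core, so we can assign its edges as in Lemma 2.1.

Fix $i$ with $z_i=z_i(k)>0$. The terms of $L_i(z_i)$ add up to at least $k$, and each is at most one. At most $k-1$ of them come from edges assigned to $i$. Hence the terms that come from edges assigned to requests add up to at least one. Multiplying by $z_i$, and using $a_{it}z_i\le1$ for these terms, we get
$$z_i\le\sum_{t\le j:\ \text{edge } it\text{ is assigned to } t}y_t .$$
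Each request receives fewer than $2^k$ edges. Summing over $i$ therefore gives $\sum_iz_i(k)\le2^k\sum_{t\le j}y_t$, and the counter is not increased.

**Proof of Claim 2:** Step (iii) satisfies the current constraint, and no variable is ever lowered. In an active round, Step (ii) costs $y_j\sum_ia_{ij}x_i^j<y_j$ and Step (iii) costs $y_j$. These two steps contribute at most $2Y$ in total.

Now fix $k$ and consider the executions of Step (v) with this value of the counter, if there are any. Let $\bar z_i$ be the value of $z_i(k)$ at the last of them. None of these executions raises $x_i$ above $4^{-k}\bar z_i$. Since $x_i$ never decreases, together they add at most $4^{-k}\bar z_i$ to it. Step (iv) ensures that $\sum_i\bar z_i\le2^kY$, so their total cost is at most $2^{-k}Y$. Summing over $k\ge1$ bounds the cost of Step (v) by $Y$.

**Proof of Claim 3:** Let $J$ be the set of active rounds in the sum, and give round $j$ the weight $w_j=a_{ij}y_j\in[0,1]$. We may assume that the total weight is at least $K$. Let $j_0$ be the first round of $J$ at which the accumulated weight reaches $K$. The weight up to and including $j_0$ is at most $K+1$.

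At the end of round $j_0$ we have $L_i(z)\ge K\ge k$, where $k$ is the current counter. Thus $z_i(k)\ge z$, and Step (v) has made $x_i\ge4^{-K}z$.

Let $j_1$ be the last round of $J$. If $j_1=j_0$ we are done. Otherwise, let $W$ be the weight of the rounds of $J$ strictly between $j_0$ and $j_1$. Each such round multiplies $x_i$ by $1+w_j\ge2^{w_j}$. Hence
$$4^{-K}z\cdot2^W\le x_i^{j_1}<h,$$
so $W\le2K+\log(h/z)$. Round $j_1$ has weight at most one, and adding the three parts proves the claim. □

**Discussion.** A multiplicative update cannot move a variable away from zero, so every scheme of this kind must supply starting values. The usual rule spreads them over all variables of the current constraint. This can be wasteful even for a single constraint. With one cheap variable and $d-1$ very expensive ones, the update of [10] takes about $\log d$ steps, each costing at least $OPT$.

Step (v) instead makes a variable wait until its load reaches $k$, and then gives it a $4^{-k}$ fraction of the relevant scale. Both the wait and the subsequent growth use $O(k)$ load. The scheme can afford this unless the variables that qualify outweigh the dual solution by a factor exponential in $k$. This explains the two thresholds, $k$ and $2^k$, in the definition of depth. The edge assignment of Lemma 2.1 depends on future requests, but it is used only in the analysis.

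### 3.1 Lower Bounds

Fix a pattern $G$ with at least one edge and a number $\rho\ge1$. Let $\mathcal P(G,\rho)$ be the class of packing instances with unit profits whose pattern is a subgraph of $G$ and in which all $\rho_i\le\rho$. The capacities and the order of the requests are arbitrary.

**Theorem 3.2** *Among online algorithms that know $G$ and $\rho$ and never violate a constraint, the best competitive ratio on $\mathcal P(G,\rho)$ is*
$$\Theta\big(\min\{\Delta(G),\ 1+\kappa(G)+\log\rho\}\big).$$
*This holds for both deterministic and randomized algorithms.*

The upper bound is Theorem 3.1 with $B=3\min\{\Delta,3\kappa+5+\log\rho\}$. The lower bound follows from the next two lemmas, because every ratio is at least one and
$$\min\{\Delta,1+\kappa+\log\rho\}\le\kappa+\min\{\Delta,1+\log\rho\}.$$
The first lemma is the argument of [7, Lemma 3.1] with geometric coefficients.

**Lemma 3.1** *Every feasible algorithm has ratio at least $t/2$ on $\mathcal P(G,\rho)$, where $t=\min\{\Delta,1+\lfloor\log\rho\rfloor\}$.*

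*Proof.* Use one resource of degree $\Delta$, with capacity one. Present $t$ of its requests, with coefficients $2^{-s}$ for $s=0,\dots,t-1$. An $\alpha$-competitive algorithm satisfies $2^{-s}\sum_{r\le s}y_r\ge1/\alpha$ for every $s$. Adding these inequalities gives $t/\alpha\le2\sum_r2^{-r}y_r\le2$. □

**Lemma 3.2** *Every feasible algorithm has ratio at least $\lfloor\kappa(G)/4\rfloor/16$ on $\mathcal P(G,1)$, even if all coefficients are zero or one.*

*Proof.* Let $k=\lfloor\kappa/4\rfloor$. We may assume $k\ge3$. We distinguish two cases, and both use a sequence that is stopped at a random time.

The requests will have fixed numbers $D_1\ge D_2\ge\dots>0$ attached to them. Independently of everything else, we draw $U$ uniformly from $[0,D_1]$ and stop before the first request with $D_j<U$. Request $j$ is then reached with probability $D_j/D_1$. Let $y$ be the output of the algorithm on the unstopped sequence. It is feasible, and
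$$\mathbb E[ALG]=\frac1{D_1}\sum_jD_j\,\mathbb E[y_j]. \tag{2}$$

**Case 1: $G$ has a $(4^k,4^k)$-core.** All degrees in this case refer to that core. We first thin the core at random.

For each request $j$, let $m_j$ be the largest power of two not exceeding $\deg(j)$. Independently for each request, choose $s\in\{0,\dots,k-1\}$ with probability $2^{s-k}$ and keep a uniformly random set of $2^{-s}m_j$ of its edges. With the remaining probability, discard the request. The *size* of a request is the number of edges it keeps.

Fix an edge $ij$ and one of the $k$ sizes available to $j$. The probability that $j$ receives that size and keeps the edge is
$$2^{-k}m_j/\deg(j)\in[2^{-k-1},2^{-k}].$$
Let $M_{i,D}$ count the requests of size $D$ that keep resource $i$, and put $\mu_i=2^{-k}\deg(i)\ge k$. Then
$$\mathbb E[M_{i,D}]\le\mu_i,\qquad \frac{k\mu_i}2\le\sum_D\mathbb E[M_{i,D}]\le k\mu_i .$$
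Define the capacities by
$$c_i=\mu_i+\Big(\sum_D\big(M_{i,D}-\mathbb E[M_{i,D}]\big)^2\Big)^{1/2},$$
so that $c_i\ge M_{i,D}$ for every $D$. Each $M_{i,D}$ is a sum of independent indicators, so its variance is at most its mean. Hence $\mathbb E[c_i]\le\mu_i+\sqrt{k\mu_i}\le2\mu_i$.

The number $e'$ of kept edges has expectation at least $\frac k2\sum_i\mu_i$. We can therefore fix an outcome of the thinning in which $e'\ge\frac k4\sum_ic_i$.

Put coefficient one on the kept edges. Let $D_j$ be the size of request $j$, and present the requests in non-increasing order of size. The sum $\sum_jD_jy_j$ is the total load on all resources, so (2) gives $\mathbb E[ALG]\le\sum_ic_i/D_1$.

If $U\in(D/2,D]$, then all requests of size $D$ have appeared, and giving each of them the value one is feasible. The sizes are powers of two, so these events are disjoint. Each has probability $D/(2D_1)$. Thus $\mathbb E[OPT]\ge e'/(2D_1)$, and the ratio is at least $k/8$.

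**Case 2: $G$ has no $(4^k,4^k)$-core.** Take a $(2^\kappa,\kappa)$-core, with $R$ requests, $C$ resources and $e$ edges. By Lemma 2.1,
$$16^kR\le e\le4^k(R+C),$$
so $C\ge(4^k-1)R$. Keep exactly $k$ edges at each resource. Let $D_j$ be the resulting degree of request $j$. Discard the requests with $D_j=0$, and order the others by non-increasing $D_j$. Since $k\ge3$,
$$\sum_jD_j=kC,\qquad 2^{k+2}R\le kC/2. \tag{3}$$

Give every resource capacity one and a *price* $\pi_i$, initially one. A resource is *alive* while its price is positive. The adversary handles request $j$ as follows.

- Each alive neighbor of $j$ joins a set $S_j$ independently with probability $1/2$. Let $P_j=\sum_{i\in S_j}\pi_i$.
- If $P_j\ge D_j/4$, the request is presented with coefficient one on $S_j$ and zero elsewhere. Otherwise it is skipped, and we put $y_j=0$.
- In either case a fair coin is then tossed. On heads, the prices in $S_j$ become zero and those of the other neighbors of $j$ are doubled. On tails, the roles are reversed.

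We first bound the optimum. Condition on all the coins. The resources then evolve independently, and an alive resource survives each of its requests with probability $1/2$. If $j$ is the $\ell$th request of resource $i$, then $i$ contributes $2^{\ell-1}$ to $P_j$ with probability $2^{-\ell}$, and contributes zero otherwise. As $\ell\le k$, the sum $P_j$ has mean $D_j/2$ and variance at most $2^{k-2}D_j$. By Chebyshev's inequality, request $j$ is skipped with probability at most $2^{k+2}/D_j$.

The presented requests whose coins show heads have disjoint supports, so all of them can be given the value one. By (3),
$$\mathbb E[OPT]\ge\sum_j\frac{D_j}{D_1}\cdot\frac12\left(1-\frac{2^{k+2}}{D_j}\right)\ge\frac{kC}{4D_1}.$$

We next bound the algorithm. Let $\bar\pi_i$ be the price at the end of the unstopped process. Every coin toss preserves each price in expectation, so $\mathbb E[\bar\pi_i]=1$. Moreover, given the history up to and including the choice of $S_j$, the expectation of $\bar\pi_i$ is the current price. That history determines $y_j$. Therefore
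$$\sum_j\mathbb E[y_jP_j]=\mathbb E\Big[\sum_i\bar\pi_i\sum_{j:\ i\in S_j}y_j\Big]\le\sum_i\mathbb E[\bar\pi_i]=C .$$
Since $D_jy_j\le4P_jy_j$, equation (2) gives $\mathbb E[ALG]\le4C/D_1$. The ratio is at least $k/16$. □

## 4. The Online Fractional Covering Problem

For covering we run the scheme of Section 3 unchanged and output $x$. Comparing $x$ with a scaled copy of $y$ would lose a term $\max_i\log\rho_i$. We avoid this loss by applying Claim 3 separately at each scale.

**Theorem 4.1** *On a covering instance of depth $\kappa$, the scheme maintains a feasible solution of cost at most*
$$(18K+21)\,OPT\le(18\kappa+39)\,OPT,$$
*where $K$ is the final value of the counter.*

*Proof.* By Claims 1 and 2 in the proof of Theorem 3.1, it suffices to show that $Y\le(6K+7)\,OPT$. Let $x^*$ be an optimal solution and put $h_i=2x_i^*$.

In an active round $j$ we have $\sum_ia_{ij}h_i\ge2$. The resources with $x_i^j\ge h_i$ contribute at most $\sum_ia_{ij}x_i^j<1$ to this sum. The other resources therefore contribute at least one, and this remains true if each term is truncated at one:
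$$\sum_{i:\ x_i^j<h_i}\min\{1,a_{ij}h_i\}\ge1. \tag{4}$$
Observe that $\min\{1,ah\}=\int_0^ha\,\mathbf 1[az\le1]\,dz$. Multiply (4) by $y_j$, sum over the active rounds, and apply Claim 3:
$$\begin{aligned}
Y&\le\sum_i\int_0^{h_i}\ \sum_{j:\ a_{ij}z\le1,\ x_i^j<h_i}a_{ij}y_j\ dz\\
&\le\sum_i\int_0^{h_i}\Big(3K+2+\log\frac{h_i}z\Big)dz\\
&=\Big(3K+2+\frac1{\ln2}\Big)\sum_ih_i\ \le\ (6K+7)\,OPT.
\end{aligned}$$
□

Dividing $x$ by $B$ gives the form of the guarantee used in [7]. Each constraint is then covered to a fraction $1/B$, at cost $O((1+\kappa)/B)\cdot OPT$.

### 4.1 Adding Box Constraints

We handle upper bounds on the variables as a special case of a more general kind of request. A *convex request* is a non-empty closed convex set $Q_j\subseteq\mathbb R_{\ge0}^n$ that is closed under increasing coordinates. Membership in $Q_j$ depends only on the coordinates in a given set $N_j$. The algorithm must raise $x$ into $Q_j$, and the pattern joins $j$ to the resources of $N_j$.

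**Theorem 4.2** *For a linear cost and convex requests whose pattern has depth $\kappa$, there is a deterministic $(18\kappa+39)$-competitive algorithm that needs no knowledge of $\kappa$. In particular, this ratio is achievable on feasible covering instances with box constraints $x_i\le u_i$.*

*Proof.* Normalize the costs to one. A round is now active if $x\notin Q_j$. In an active round, restrict attention to the coordinates in $N_j$. Let $p$ be a point of $Q_j$ nearest to $x$ in the $\ell_1$ norm, and let $g>0$ be its distance from $x$. We may take $p\ge x$, since the coordinatewise maximum of $p$ and $x$ lies in $Q_j$ and is no farther away.

Separate $Q_j$ from the open $\ell_1$ ball of radius $g$ around $x$. This gives a vector $v$ with $\|v\|_\infty=1$ such that
$$v\cdot q\ge v\cdot x+g\qquad\text{for all } q\in Q_j.$$
Since $Q_j$ is closed under increasing coordinates, $v\ge0$.

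Replace Step (i) by setting $y_j=v\cdot x+g$ and $a_{ij}=v_i/y_j$, with $a_{ij}=0$ outside $N_j$. Replace Step (iii) by adding $p-x^j$ to $x$ on the coordinates in $N_j$. Then:

- $a_{ij}y_j\le1$ for every $i$, and $a_{ij}>0$ only on edges of the pattern;
- $\sum_ia_{ij}x_i^j<1$, whereas $\sum_ia_{ij}x^*_i\ge1$ for every feasible $x^*$;
- Step (iii) satisfies the request at cost $g\le y_j$.

Claims 1–3 and the proof of Theorem 4.1 use Steps (i) and (iii) only through these three properties. The same bound therefore holds.

For box constraints, take
$$Q_j=\Big\{x\ge0:\ \sum_ia_{ij}\min\{x_i,u_i\}\ge b_j\Big\},$$
with the coefficients of the given instance, and output $\min\{x_i,u_i\}$ for each $i$. The output is feasible and non-decreasing, and it costs no more than $x$. The pattern and the optimal value are unchanged. □

### 4.2 Lower Bounds

We prove two optimality statements for covering without box constraints. The first concerns a fixed pattern.

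**Theorem 4.3** *Fix a pattern $G$ and an order of its requests. Consider the covering instances whose pattern is a subgraph of $G$ and whose requests follow this order. Every online algorithm has competitive ratio at least $\lfloor\kappa(G)/2\rfloor/33$ on these instances, even if it is randomized and knows $G$ and the order.*

For the second statement, call a family of covering instances *hereditary* if it is closed under the following operations:

- deleting a constraint, or changing its right-hand side to any positive number;
- adding a new variable, with any positive cost and coefficient, that occurs in a single constraint;
- setting a coefficient to zero, provided that its constraint retains a non-zero coefficient.

**Theorem 4.4** *If some online algorithm, deterministic or randomized, is $\alpha$-competitive on a hereditary family, then the scheme of Section 3 is $(540\alpha+39)$-competitive on that family.*

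Both theorems follow from one construction. Resources disappear from the constraints at random, and the optimum relies on those that never disappear. Each constraint also has a backup resource, which the optimum uses when the survivors fail to cover it.

**Lemma 4.1** *Let all costs be one, and let $k,r\ge1$ be integers. Suppose we are given a sequence of requests, a non-empty set $I$ of resources, and numbers $a_{ij}\ge0$, $y_j>0$ and $z_i>0$ such that, for all $i\in I$ and all $j$,*
$$a_{ij}y_j\le1,\qquad a_{ij}z_i\le1,\qquad k\le\sum_ta_{it}y_t\le k+1 .$$
*Suppose also that each request $j$ has a backup resource $\sigma(j)$, not necessarily in $I$, and that no resource is the backup of more than $r$ requests. Put $Z=\sum_{i\in I}z_i$, $Y=\sum_jy_j$ and $b_j=\sum_{i\in I}a_{ij}z_i$.*

*Then there are random sets $I_j\subseteq I$ such that, on the constraints*
$$\sum_{i\in I_j}a_{ij}x_i+\frac{x_{\sigma(j)}}{r\,y_j}\ge b_j, \tag{5}$$
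*every online algorithm has $\mathbb E[ALG]\ge kZ/3$, while $\mathbb E[OPT]\le2Z+8r2^kY$.*

*Proof.* Write $w_{ij}=a_{ij}y_j$ and $W_i=\sum_jw_{ij}$. Let $I_1=I$. After round $j$, each $i\in I_j$ independently survives into $I_{j+1}$ with probability $2^{-w_{ij}}$, and otherwise *dies at $j$*. Since $w_{ij}\in[0,1]$, the probability of dying is at least $w_{ij}/2$.

Let $\xi_{ij}$ be the algorithm's value of $x_i$ at the end of round $j$, and let $X_i$ be its final value. The value $\xi_{ij}$ is chosen before it is decided whether $i$ dies at $j$. Hence
$$w_{ij}\,\mathbb E\big[\mathbf 1[i\in I_j]\,\xi_{ij}\big]\le2\,\mathbb E\big[\mathbf 1[i\text{ dies at }j]\,\xi_{ij}\big]\le2\,\mathbb E\big[\mathbf 1[i\text{ dies at }j]\,X_i\big].$$
A resource dies at most once. Multiplying (5) by $y_j$, summing over $j$ and taking expectations, we obtain
$$kZ\le\sum_{i\in I}z_iW_i=\sum_jy_jb_j\le2\sum_{i\in I}\mathbb E[X_i]+\frac1r\sum_j\mathbb E[X_{\sigma(j)}]\le3\,\mathbb E[ALG].$$

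For the offline solution, set $x_i^*=2^{W_i+1}z_i$ if $i\in I$ never dies, and $x_i^*=0$ otherwise. Resource $i$ never dies with probability $2^{-W_i}$, so the expected cost is $2Z$.

The left side of (5) at $x^*$ is at least $V_j=\sum_{i\in I}a_{ij}x_i^*$. This is a sum of independent terms, with mean $2b_j$ and variance at most
$$\sum_{i\in I}4\cdot2^{W_i}(a_{ij}z_i)^2\le2^{k+3}b_j .$$
If $b_j>0$, Chebyshev's inequality gives $\Pr[V_j<b_j]\le2^{k+3}/b_j$. Whenever $V_j<b_j$, we satisfy the constraint by adding $ry_jb_j$ to the backup variable. The expected cost of doing so is at most $8r2^ky_j$. Summing over $j$ completes the proof. □

*Proof of Theorem 4.3.* Let $k=\lfloor\kappa/2\rfloor$, and assume $k\ge1$. Among the $(2^\kappa,k)$-cores of $G$, choose a core $H$ with the fewest requests, and let $e$ be its number of edges. Every request $j$ of $H$ has a neighbor $\sigma(j)$ of degree exactly $k$ in $H$, since otherwise deleting $j$ would leave a smaller core. Such a neighbor is the backup of at most $k$ requests.

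Apply Lemma 4.1 to the resources and requests of $H$, in the prescribed order, with
$$r=k,\qquad y_j=1,\qquad z_i=\frac{\deg_H(i)}k,\qquad a_{ij}=\frac k{\deg_H(i)}\ \text{ on the edges of }H,$$
and with $a_{ij}=0$ elsewhere. The hypotheses hold, with $\sum_ja_{ij}y_j=k$ for every $i$. Every resulting instance has its pattern inside $H$.

Here $Z=e/k$ and $Y\le2^{-\kappa}e\le4^{-k}kZ$. Since $k^22^{-k}\le9/8$ for every integer $k\ge1$,
$$\mathbb E[OPT]\le(2+8k^22^{-k})Z\le11Z .$$
The ratio is therefore at least $k/33$. □

*Proof of Theorem 4.4.* Run the scheme on an instance of the family. By Theorem 4.1, it suffices to show that the final counter satisfies $K\le30\alpha+1$. We work in normalized units, since the three closure operations are unaffected by a change of units.

Assume $k=K-1\ge1$, and consider the moment at which Step (iv) raised the counter from $k$ to $K$. Keep only the active rounds up to that moment, with their values $y_j$. Let $z_i=z_i(k)$ at that moment, and let $I=\{i:z_i>0\}$. In the notation of Lemma 4.1, the test in Step (iv) says that $Z>2^kY$.

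Give each request a new backup variable of its own, and take $r=1$. Set $a_{ij}$ to zero if $i\notin I$ or $a_{ij}z_i>1$. For $i\in I$, the remaining terms $a_{ij}y_j$ add up to $L_i(z_i)\ge k$, and each is at most one. By zeroing further coefficients we bring this sum into $[k,k+1]$.

Lemma 4.1 now applies. After the constraints with $b_j=0$ are deleted, each instance (5) is obtained from the original one by the three operations, so it belongs to the family. The lemma gives $\mathbb E[ALG]\ge kZ/3$ and $\mathbb E[OPT]\le10Z$. Hence $\alpha\ge k/30$. □

## 5. Conclusions and Further Questions

We have determined, up to absolute constants, the competitive ratios of online fractional covering and packing within every sparsity pattern. In both problems the depth takes the place of $\log n$ and $\log d$, and one scheme attains both upper bounds. For covering, the counter of the scheme also serves as a certificate of hardness. Each increase of the counter yields a distribution, derived from the input seen so far, on which every online algorithm has a proportionally large ratio.

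Several questions remain. The covering lower bounds let the adversary choose the right-hand sides, so they do not characterize the best ratio for a pattern when all non-zero coefficients and all right-hand sides equal one. Lemma 3.2 lets the adversary choose the order of the requests, and we do not know the best packing ratio for a prescribed order. Finally, we do not know whether Theorem 4.4 holds without closure under adding variables.
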